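\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\PP}{\widehat{\Pi}}
\newcommand{\eps}{\epsilon}

\title{Adaptive-Stop Off-Policy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step value iteration speeds up learning by following behavior policies before it bootstraps. The Greedy-Step method of Wang et al.\ attains the rate $\gamma^{n+1}$, provided that it starts below the optimal value function and that from every state some behavior policy is optimal for $n$ steps. Its cost per iteration is linear in $n$.
In this paper, we remove both conditions and the linear cost by learning, with multiplicative updates, where each return should stop. For every finite MDP, set of behavior policies and initial value function, the new method converges geometrically. Its rate is governed by the discounted number $M$ of times that an optimal controller has to interrupt the behavior policies. The effective horizon enters only through $M$ and logarithms.
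Moreover, on every instance the number of iterations is optimal among all methods based on stopped returns, up to a squared logarithm and a factor two in accuracy. It can be exponentially smaller than that of Greedy-Step, Highway and greedy Retrace iterations. Each iteration takes almost linear time, and it can also be run on sampled trajectories of a stochastic MDP without importance sampling. As a special case, discounted optimal stopping of any Markov chain is solved to high accuracy in almost linear time.
\end{abstract}

\section{Introduction}

Multi-step reinforcement learning (RL) must decide how far to follow the data before falling back on the current value estimate. One-step Value Iteration (VI) is always safe, but it may need on the order of $H=1/(1-\gamma)$ iterations to halve its error. Longer returns carry information further, and they also carry the mistakes of the policy that produced them.

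For off-policy data there are two main ways of making this decision without products of importance ratios. The first cuts the return when the behavior disagrees with the current greedy policy \cite{watkins,munos}. It discards good data as long as the greedy policy is wrong. The second is the Greedy-Step operator $\G$ of Wang, Wu, He and Tan \cite{greedy}, later developed into Highway RL \cite{highway}, which takes the largest expected $n$-step return. The main theorem of \cite{greedy} states that
\begin{equation}\label{eq:old}
\|\G q-Q^*\|\le\gamma^{n+1}\|q-Q^*\|
\end{equation}
if $q\le Q^*$ and from every state some behavior policy acts optimally for $n$ steps. A small probability of a mistake violates this condition, and one mistake at a random time can destroy the acceleration (Section~\ref{sec:examples}). Even under the condition, an iteration costs $n+1$ backups per policy, so \eqref{eq:old} gives no better total running time than VI.

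In this paper, we give a method, \emph{Adaptive-Stop Value Iteration}, whose guarantee needs no condition on the behavior policies. The guarantee is stated in terms of a \emph{switching number} $M_\delta$: the least discounted number of interruptions of the behavior policies with which one can act $\delta$-optimally. Always $M_\delta\le M_0\le H$, and the condition of \cite{greedy} implies $M_0\le 2/(1-\gamma^{n+1})$.
We show that error $\eps\le1/2$ is reached in $O(M_{\eps/2}\log^2(H/\eps))$ iterations (Theorem~\ref{thm:main}). From any initial function, and with no parameter to tune, the error halves every $O(M_0\log 2H)$ iterations on average (Theorem~\ref{thm:rate}). Conversely, on every instance, any method that backs up stopped returns needs at least $M_\eps/2$ iterations (Theorem~\ref{thm:lower}). This class contains both approaches above. Finally, an iteration takes almost linear time however far it looks ahead (Theorem~\ref{thm:time}), and it has a model-free implementation that is valid in stochastic MDPs (Theorem~\ref{thm:sample}).

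\section{Preliminaries}

We consider a finite \emph{Markov Decision Process (MDP)} $(\mathcal S,\mathcal A,\mathcal T,r,\gamma)$ with transition probabilities $\mathcal T(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The set $\PP$ of \emph{behavior policies} is finite and nonempty. Its members are stationary and may be randomized. Norms are supremum norms unless marked otherwise. Products, maxima and inequalities of functions are pointwise.

A function of $s$ is also regarded as a function of $(s,a)$. For a function $q$ on $\mathcal S\times\mathcal A$, let $v_q(s)=\max_a q(s,a)$. The Bellman operators are
\[
\B^\pi q(s,a)=r(s,a)+\gamma\,\E_{s'\sim\mathcal T(\cdot|s,a),\,a'\sim\pi(\cdot|s')}\,q(s',a'),
\qquad
\B q(s,a)=r(s,a)+\gamma\,\E_{s'}\,v_q(s').
\]
Both are monotone $\gamma$-contractions. The optimal value functions satisfy $Q^*=\B Q^*$, $V^*=v_{Q^*}$ and $Q^*=\B^\pi V^*$ for every $\pi$. The \emph{gap} is $\Delta=V^*-Q^*\ge0$, and an action is optimal if its gap is zero.

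\section{Adaptive-Stop Value Iteration}

Run $\pi$ from $s_0=s$, and let $\tau\in\{0,1,\dots,\infty\}$ be a possibly randomized stopping time. The decision to stop at time $t$ may depend on $s_0,a_0,\dots,s_t$ and on the proposed action $a_t$. The expected \emph{stopped return} is
\[
R^\pi_\tau v(s)=\E^\pi_s\Big[\sum_{t<\tau}\gamma^t r(s_t,a_t)+\gamma^\tau v(s_\tau)\Big].
\]
The Greedy-Step operator uses constant stopping times. Allowing all stopping times gives a larger operator $\Op$:
\begin{align*}
\G^N q(s,a)&=r(s,a)+\gamma\,\E_{s'}\Big[\max_{\pi\in\PP}\ \max_{0\le n<N}R^\pi_n v_q(s')\Big],\\
\Op q(s,a)&=r(s,a)+\gamma\,\E_{s'}\Big[\max_{\pi\in\PP}\ \sup_{\tau}R^\pi_\tau v_q(s')\Big].
\end{align*}
Let $\zeta$ be the first time $t\ge0$ at which $a_t$ is not optimal, and put $\rho=\max_s\min_{\pi\in\PP}\E^\pi_s[\gamma^\zeta]$. The condition of \cite{greedy} implies $\rho\le\gamma^n$. The following elementary fact is in the spirit of option interruption \cite{options,trio}.

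\begin{theorem}[Stopped-return Bellman Optimality Equation]\label{thm:eq}
The operator $\Op$ is a monotone $\gamma$-contraction, $\B q\le\G^Nq\le\Op q$ for all $q$, and $Q^*=\Op Q^*$. If $q\le Q^*$, then $\|\Op q-Q^*\|\le\gamma\rho\,\|q-Q^*\|$.
\end{theorem}

\begin{proof}
Each $R^\pi_\tau$ is monotone and nonexpansive, and $R_0^\pi$ is the identity. This gives the first two claims. The bounded process $\sum_{t<n}\gamma^tr(s_t,a_t)+\gamma^nV^*(s_n)$ has conditional increments $-\gamma^n\Delta(s_n,a_n)\le0$. By optional stopping, $R^\pi_\tau V^*\le V^*$, with equality for $\tau=0$ and for $\tau=\zeta$. Hence $\Op Q^*=Q^*$. For the last claim, use $\Op q\le Q^*$ and $R^\pi_\zeta v_q(s)\ge V^*(s)-\E_s^\pi[\gamma^\zeta]\,\|q-Q^*\|$.
\end{proof}

This theorem is not yet an algorithm, because applying $\Op$ requires solving optimal stopping problems. Our method evaluates only \emph{one} stopping rule per policy in each iteration. It maintains a probability $\beta_k^\pi(s,a)$ of stopping when $\pi$ proposes $a$ in $s$. With $V_k=v_{Q_k}$, define $J_k^\pi$ and $U_k^\pi$ by the linear equations
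\begin{equation}\label{eq:eval}
J_k^\pi=\beta_k^\pi V_k+(1-\beta_k^\pi)U_k^\pi,\qquad U_k^\pi=\B^\pi J_k^\pi .
\end{equation}
Thus $U_k^\pi(s,a)$ is the expected return from taking $a$, following $\pi$ until the rule stops, and bootstrapping from $V_k$. Algorithm~\ref{alg} raises the stopping probability where $V_k$ exceeds $U^\pi_k$ and lowers it where $V_k$ is smaller. It runs in $I$ phases of $T$ iterations, and it doubles its step size after each phase.

\begin{algorithm}[ht]
\caption{Adaptive-Stop Value Iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\PP$; $Q_0$ and $E$ with $Q^*-E\le Q_0\le Q^*$; accuracy $\eps\in(0,E]$; an integer $M\ge1$.
\STATE \textbf{Initialize:} $I=\lceil\log_2(2HE/\eps)\rceil$, \ $T=256MI$, \ $\xi=\eps/(32T)$, \ $\theta_i=2^{I-i}\eps$ for $0\le i\le I$.
\STATE For each $\pi$, set $\beta_0^\pi(s,a)=1$ if $V_0(s)-Q_0(s,a)>E$, and $\beta_0^\pi(s,a)=1/H$ otherwise.
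\FOR{$k=0,\dots,IT-1$}
\STATE $w_k\leftarrow 1/(4\theta_i)$, where $i=\lfloor k/T\rfloor$ is the phase
\STATE for each $\pi$, obtain any $\hat U_k^\pi$ with $U_k^\pi-\xi\le\hat U_k^\pi\le U_k^\pi$
\STATE $Q_{k+1}\leftarrow\max\{Q_k,\ \max_\pi\hat U_k^\pi\}$
\STATE $\beta_{k+1}^\pi\leftarrow\min\big\{1,\ \beta_k^\pi\cdot\max\{\tfrac12,\ 1+w_k(V_k-\hat U_k^\pi-\xi)\}\big\}$ for each $\pi$
\ENDFOR
\STATE \textbf{Output:} $Q_{IT}$
\end{algorithmic}
\end{algorithm}

The input $Q_0=0$, $E=H$ is always admissible. Section~\ref{sec:examples} gives a four-state MDP on which the algorithm needs $O(\log^2H)$ iterations, while Greedy-Step needs $\Omega(H)$ for every $N$.

\subsection{Theoretical Analysis}

We establish three results.
1) The iterates never overestimate, and the learned stopping rules have small regret.
2) The convergence rate is determined by the switching number.
3) No method based on stopped returns can be much faster, on any instance.

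A \emph{switching strategy} $\sigma$ acts as follows. At time $0$ it chooses an action $a_0$ and an active policy $\pi_0\in\PP$. At each time $t\ge1$ the active policy proposes $b_t\sim\pi_{t-1}(\cdot|s_t)$. The strategy either \emph{accepts}, so that $(a_t,\pi_t)=(b_t,\pi_{t-1})$, or \emph{switches} to any pair $(a_t,\pi_t)\in\mathcal A\times\PP$. It may use the history, the proposal and private randomness. Let $\chi_t$ indicate a switch at time $t$, with $\chi_0=1$. Let $V^\sigma(s)$ be the expected return from $s$, and let $m^\sigma(s)=\E_s\sum_t\gamma^t\chi_t$. For $\delta\ge0$, the \emph{switching number} is
\[
M_\delta=\inf\{\|m^\sigma\| : V^\sigma\ge V^*-\delta\}.
\]

\begin{lemma}[Switching number]\label{lem:M}
We have $1\le M_\delta\le M_0\le\min\{H,\ 2/(1-\gamma\rho)\}$. If some $\pi\in\PP$ proposes a non-optimal action with probability at most $p$ in every state, then $M_0\le1+pH$.
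\end{lemma}

\begin{proof}
A strategy that takes only optimal actions has value $V^*$. Switching at every step gives $M_0\le H$. Keeping $\pi$ active and replacing only its non-optimal proposals gives $M_0\le1+pH$.

For the remaining bound, proceed in cycles. At the start of a cycle, switch to the policy attaining the minimum in the definition of $\rho$ at the current state, and draw the first action from it. Follow it until its first non-optimal action, replace that action by an optimal one, and start a new cycle at the next step. A cycle has at most two switches, and its length $\zeta+1$ satisfies $\E[\gamma^{\zeta+1}]\le\gamma\rho$. Hence $m^\sigma\le2\sum_{j\ge0}(\gamma\rho)^j$.
\end{proof}

\textbf{First}, we show that the algorithm is safe and almost monotone, whatever the input $M$. We omit $\pi$ from the notation when it is fixed, and write
\[
g_k=V_k-U_k,\qquad \hat g_k=V_k-\hat U_k-\xi\in[g_k-\xi,\ g_k].
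\]
By \eqref{eq:eval},
\begin{equation}\label{eq:split}
J_k-U_k=\beta_kg_k,\qquad V_k-J_k=(1-\beta_k)g_k .
\end{equation}

\begin{lemma}[Safety]\label{lem:safe}
For all $k$ and $\pi$, we have $Q_k\le Q^*$, $U_k\le Q^*$, $J_k\le V^*$ and $J_{k+1}\ge J_k-\xi$. Moreover, $V^*-J_0\le2HE$.
\end{lemma}

\begin{proof}
The function $J_k$ is the fixed point of the monotone contraction $F_kf=\beta_kV_k+(1-\beta_k)\B^\pi f$. If $Q_k\le Q^*$, then $F_kV^*\le V^*$. Thus $J_k\le V^*$, $U_k\le\B^\pi V^*=Q^*$ and $Q_{k+1}\le Q^*$. The upper bounds follow by induction.

We claim that $(\beta_{k+1}-\beta_k)g_k\ge-\xi\beta_{k+1}$. Where $\beta$ increases, $g_k\ge\hat g_k>0$. Where it decreases, $\hat g_k<0$, so $g_k<\xi$, and $\beta_k-\beta_{k+1}\le\beta_{k+1}$ because $\beta_{k+1}\ge\beta_k/2$. This proves the claim. Since $V_{k+1}\ge V_k$,
\begin{align*}
F_{k+1}(J_k-\xi)&\ge\beta_{k+1}V_k+(1-\beta_{k+1})(U_k-\xi)\\
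&=J_k+(\beta_{k+1}-\beta_k)g_k-(1-\beta_{k+1})\xi\ \ge\ J_k-\xi .
\end{align*}
Iterating $F_{k+1}$ gives $J_{k+1}\ge J_k-\xi$.

Finally, where $\beta_0=1$ we have $V^*-J_0=V^*-V_0\le E$. Elsewhere $\Delta\le V_0+E-Q_0\le2E$, so
\[
V^*-J_0=\beta_0(V^*-V_0)+(1-\beta_0)(\Delta+Q^*-U_0)\le2E+\gamma\|V^*-J_0\|.
\]
Taking the maximum over $(s,a)$ gives $\|V^*-J_0\|\le2HE$.
\end{proof}

The induction over phases will use the statement
\begin{equation}\tag{$P_i$}
Q^*-Q_{iT}\le\theta_i\quad\text{and}\quad V^*-J^\pi_{iT}\le\theta_i\ \text{ for all }\pi\in\PP .
\end{equation}
The next lemma is the key step. Its two regret bounds are deliberately unequal. The regret against continuing, which a strategy may do about $H$ times, is only $1/H$. The regret against stopping, which it does only when it switches, is logarithmic.

\begin{lemma}[Asymmetric regret]\label{lem:regret}
Let $i<I$ and assume $(P_0),\dots,(P_i)$. Put $K=(i+1)T$ and $W=\sum_{k<K}w_k$. For every $\pi$, at every pair $(s,a)$,
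\begin{align}
\textstyle\sum_{k<K}w_k(U_k-J_k)&\le 1/H,\label{eq:a}\\
\textstyle\sum_{k<K}w_k(V_k-J_k)&\le 4I+\tfrac12+\xi W,\label{eq:b}\\
\textstyle\sum_{k<K}w_k(U_k-V_k)&\le I/4+\xi W.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ lie in a phase $j\le i$. By $(P_j)$ and Lemma~\ref{lem:safe}, we have $V^*-V_k\le\theta_j$ and $V^*-J_k\le\theta_j+\xi T\le2\theta_j$ everywhere. Hence $0\le Q^*-U_k\le2\theta_j$, and
\begin{equation}\label{eq:range}
\Delta-2\theta_j\le\hat g_k\le g_k\le\Delta+2\theta_j,\qquad V_k-J_k\le2\theta_j .
\end{equation}
Also, the increments $V_{k+1}-V_k\ge0$ sum to at most $\theta_j$ over phase $j$.

Now fix $(s,a)$ and put $x_k=w_k\hat g_k$. By \eqref{eq:range}, $x_k\ge-1/2$, so
\[
\beta_{k+1}=\min\{1,\ \beta_k(1+x_k)\}.
\]

\emph{Proof of \eqref{eq:a}.} If $\beta_0=1$, then $g_k\ge V_0-Q^*\ge V_0-Q_0-E>0$ for all $k$, and every term is nonpositive by \eqref{eq:split}. Otherwise $\beta_0=1/H$, and
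\[
w_k(U_k-J_k)=-w_k\beta_kg_k\le-\beta_kx_k\le\beta_k-\beta_{k+1}.
\]
The sum telescopes to at most $\beta_0$.

\emph{Proof of \eqref{eq:c}.} We have $U_k\le\hat U_k+\xi\le V_{k+1}+\xi$. The terms $w_k(V_{k+1}-V_k)$ sum to at most $1/4$ in each phase.

\emph{Proof of \eqref{eq:b}.} Let $u_k=\ln(\beta_{k+1}/\beta_k)$, with positive and negative parts $u_k^+$ and $u_k^-$. Since $-\ln(1-y)\le2y$ on $[0,1/2]$ and $-\hat g_k\le V_{k+1}-V_k+\xi$,
\[
u_k^-\le2w_k(V_{k+1}-V_k+\xi).
\]
Over phase $j$ these terms sum to at most $(\theta_j+\xi T)/(2\theta_j)\le1$. Also $\sum_{k<K}u_k=\ln(\beta_K/\beta_0)\le\ln H\le I$. Therefore
\begin{equation}\label{eq:up}
\textstyle\sum_{k<K}u_k^+\le2I .
\end{equation}
Put $d_k=(1-\beta_k)x_k$. By \eqref{eq:split} and \eqref{eq:range}, we have $d_k\le1/2$ and $w_k(V_k-J_k)\le d_k+w_k\xi$. We claim that $d_k\le2u_k^+$ for all but at most one $k<K$. This is clear when $d_k\le0$, so suppose that $x_k>0$ and $\beta_k<1$.
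\begin{itemize}
\item If $\beta_{k+1}<1$, then $u_k=\ln(1+x_k)\ge\ln(1+d_k)\ge d_k/2$.
\item If $\beta_{k+1}=1$ and $x_k\le2$, then $u_k=-\ln\beta_k\ge1-\beta_k\ge d_k/2$.
\item If $\beta_{k+1}=1$ and $x_k>2$, then $g_k>8\theta_j$, so $\Delta>6\theta_j$ by \eqref{eq:range}. As the $\theta$'s decrease, \eqref{eq:range} gives $\hat g_l>0$ for all $k<l<K$. Hence $\beta_l=1$ and $d_l=0$ for these $l$, so this case occurs at most once.
\end{itemize}
With \eqref{eq:up} we obtain $\sum_{k<K}d_k\le4I+1/2$, which proves \eqref{eq:b}.
\end{proof}

\textbf{Then}, we turn these local bounds into a global one by summing them along the trajectories of a switching strategy.

\begin{lemma}[Comparison]\label{lem:compare}
Let $(J^\pi)_{\pi\in\PP}$ be functions on $\mathcal S\times\mathcal A$, let $U^\pi=\B^\pi J^\pi$, and let $c_1,c_2\ge0$. Suppose that for all $s,a,a',\pi,\pi'$,
\[
J^\pi(s,a)\ge U^\pi(s,a)-c_1,\qquad J^\pi(s,a)\ge U^{\pi'}(s,a')-c_2 .
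\]
Then $V^*-J^\pi\le\delta+c_1H+c_2M_\delta$ for all $\pi$ and all $\delta\ge0$.
\end{lemma}

\begin{proof}
Fix $\pi,s,a$ and run a strategy $\sigma$ from $s$. Set $\pi_{-1}=\pi$, $b_0=a$ and $X_t=J^{\pi_{t-1}}(s_t,b_t)$. Let $\mathcal F_t$ be the history up to and including the choice of $(a_t,\pi_t)$. Use the first hypothesis when $\sigma$ accepts and the second when it switches. This gives
\[
X_t\ge U^{\pi_t}(s_t,a_t)-c_1-c_2\chi_t=r(s_t,a_t)+\gamma\,\E[X_{t+1}|\mathcal F_t]-c_1-c_2\chi_t .
\]
Multiply by $\gamma^t$, take expectations and sum over $t$. Since $X_t$ is bounded, $J^\pi(s,a)\ge V^\sigma(s)-c_1H-c_2m^\sigma(s)$. Now optimize over $\sigma$ with $V^\sigma\ge V^*-\delta$.
\end{proof}

\begin{theorem}[Convergence in terms of the switching number]\label{thm:main}
For any finite MDP and any $\PP$, if $M\ge M_{\eps/2}$, then the output of Algorithm~\ref{alg} satisfies $Q^*-\eps\le Q_{IT}\le Q^*$. The number of iterations is
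\[
IT=256\,M\,\lceil\log_2(2HE/\eps)\rceil^2 .
\]
\end{theorem}

\begin{proof}
As $\theta_I=\eps$, it suffices to prove $(P_I)$. Statement $(P_0)$ holds by Lemma~\ref{lem:safe}, because $\theta_0\ge2HE$.

Assume $(P_0),\dots,(P_i)$ with $i<I$, and take $K$ and $W$ from Lemma~\ref{lem:regret}. Let $\bar J^\pi=W^{-1}\sum_{k<K}w_kJ_k^\pi$, and define $\bar U^\pi$ in the same way. Since $\B^\pi$ is affine, $\bar U^\pi=\B^\pi\bar J^\pi$. By \eqref{eq:a}, the first hypothesis of Lemma~\ref{lem:compare} holds with $c_1=1/(HW)$. Adding \eqref{eq:b} at $(\pi,s,a)$ to \eqref{eq:c} at $(\pi',s,a')$ gives the second with $c_2=5I/W+2\xi$. We have $W\ge T/(4\theta_i)=32MI/\theta_{i+1}$, $2M\xi\le\eps/16$ and $\eps\le\theta_{i+1}$. Therefore
\begin{equation}\label{eq:avg}
V^*-\bar J^\pi\le\frac\eps2+\frac{6MI}{W}+2M\xi\le\Big(\frac12+\frac3{16}+\frac1{16}\Big)\theta_{i+1}=\frac34\,\theta_{i+1}.
\end{equation}

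It remains to pass to the last iterate. Lemma~\ref{lem:safe} gives $J^\pi_K\ge J^\pi_k-(K-k)\xi$. Phase $i-j$ has total weight at most $2^{-j}W$, and in that phase $K-k\le(j+1)T$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$,
\[
J_K^\pi\ge\bar J^\pi-4T\xi=\bar J^\pi-\eps/8\ge V^*-\theta_{i+1}.
\]
Also $Q_K\ge U_k^\pi-\xi$ for every $k<K$. Averaging and using \eqref{eq:avg}, we get
\[
Q_K\ge\B^\pi\bar J^\pi-\xi\ge Q^*-\tfrac34\theta_{i+1}-\xi\ge Q^*-\theta_{i+1}.
\]
This proves $(P_{i+1})$.
\end{proof}

\textbf{Next}, we remove the inputs $E$ and $M$ and the requirement $Q_0\le Q^*$. The \emph{restarted method} keeps an estimate $q$, initially arbitrary, and a guess $M$, initially $1$. It repeats the following while $b=\|\B q-q\|>0$. Run Algorithm~\ref{alg} with
\[
Q_0=q-Hb,\qquad E=2Hb,\qquad \eps=b/(2H).
\]
If the output $q'$ satisfies $\|\B q'-q'\|\le\eps$, replace $q$ by $q'$. Otherwise keep $q$ and double $M$.

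\begin{theorem}[Unconditional exponential rate]\label{thm:rate}
Take any finite MDP, any $\PP$ and any initial function $q_0$. After $k$ iterations in total, the estimate $q_k$ of the restarted method satisfies
\[
\|q_k-Q^*\|\le(2H)^3\cdot2^{-k/(C M_0\log_2(2H))}\,\|q_0-Q^*\|,\qquad C=2^{13}.
\]
\end{theorem}

\begin{proof}
Since $\B$ is a $\gamma$-contraction, $\|q-Q^*\|\le Hb$ and $b\le2\|q-Q^*\|$. The inputs are therefore admissible. Every run has $I=\lceil3\log_2(2H)\rceil\le4\log_2(2H)$.

If $M\ge M_0$, then by Theorem~\ref{thm:main} both $q'$ and $\B q'$ lie between $Q^*-\eps$ and $Q^*$, so the run is accepted. Thus the guess stays below $2M_0$, and the rejected guesses sum to less than $2M_0$. Put $K_1=512M_0I^2$. Each run takes at most $K_1$ iterations, and so do all rejected runs together. After $k$ iterations, either $q_k=Q^*$ or the number $j$ of accepted runs is at least $k/K_1-2$. Each accepted run divides $b$ by at least $2H$, so
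\[
\|q_k-Q^*\|\le(2H)^{1-j}\|q_0-Q^*\|\le(2H)^{3-k/K_1}\|q_0-Q^*\|.
\]
The claim follows from $K_1\le2^{13}M_0\log_2^2(2H)$.
\end{proof}

By Lemma~\ref{lem:M}, the condition of \cite{greedy} gives $M_0\le2/(1-\gamma^{n+1})\le2+2H/(n+1)$. A bound of the same order holds for a policy that errs with probability $1/n$ at \emph{every} step, where \eqref{eq:old} gives no acceleration. The switching number is also small when some states have no good behavior policy at all, provided that an optimal controller rarely visits them.

\textbf{Finally}, we show that the switching number is necessary. Call $(Q_k)$ a \emph{stopped-return iteration} if
\[
Q_0=0,\qquad Q_{k+1}\le\max\{Q_k,\Op Q_k\}.
\]
This covers VI, Greedy-Step and Algorithm~\ref{alg} started at zero, as well as the operators listed in Section~\ref{sec:related}. It also covers the ideal iteration that is given the best stopping times for free.

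\begin{theorem}[Instance optimality]\label{thm:lower}
Fix any finite MDP and any $\PP$. If a stopped-return iteration has $\|Q_k-Q^*\|\le\delta$ for some $k\ge1$, then $k\ge M_\delta/2$.

Consequently, let $0<\eps\le H$ and suppose that some stopped-return iteration reaches error $\eps/2$ in $k\ge1$ iterations. Run Algorithm~\ref{alg} from $Q_0=0$, $E=H$ with $M=1,2,4,\dots$, and keep the maximum of the outputs. This reaches error $\eps$ within $O(k\log^2(2H^2/\eps))$ iterations.
\end{theorem}

\begin{proof}
Let $Z_k=\Op^k0$. Rewards are nonnegative and $\Op$ is monotone, so $Z_k$ is nondecreasing in $k$, and $Q_k\le Z_k$ by induction.

We construct, inductively, a strategy $\sigma_k$ that switches at most $2k$ times and has $V^{\sigma_k}\ge v_{Z_k}$. At time $0$ it takes an action maximizing $Z_k(s_0,\cdot)$. At time $1$ it selects $\pi$ and $\tau$ maximizing $R_\tau^\pi v_{Z_{k-1}}(s_1)$. A maximizer exists because the stopping problem is finite and discounted. It switches to $\pi$, drawing the first action from $\pi$ itself, and accepts proposals until $\tau$ stops. At that moment, which may be time $1$, it starts $\sigma_{k-1}$. For $k=1$ it keeps following $\pi$ instead, which earns at least $v_{Z_0}=0$. By the definition of $\Op$, the strategy $\sigma_k$ has the stated properties.

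If $\|Q_k-Q^*\|\le\delta$, then $V^{\sigma_k}\ge V^*-\delta$, and so $M_\delta\le2k$. For the second claim, all outputs are at most $Q^*$ by Lemma~\ref{lem:safe}. Theorem~\ref{thm:main} applies to the first guess with $M\ge2k$, and the guesses up to that one sum to less than $8k$.
\end{proof}

\section{Method}

We now implement the evaluation step \eqref{eq:eval}, first with a model and then from trajectories.

\textbf{Model-based RL.}
Let $m$ be the number of nonzero transition probabilities. We count arithmetic operations and use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford \cite[Theorems 2 and 5]{ajss}.

\begin{quote}
Let $\mathbf A\ge0$ be a square matrix with spectral radius below $1$, whose dimension and number of nonzero entries are at most $m$. Let $\kappa$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $(\mathbf I-\mathbf A)^{-1}$. Given $\mathbf b$ and $\eta>0$, a randomized algorithm running in time $m^{1+o(1)}\log^{O(1)}(\kappa/\eta)$ succeeds with high probability in producing $\mathbf x$ with $\E\|\mathbf b-(\mathbf I-\mathbf A)\mathbf x\|_2\le\eta\|\mathbf b\|_2$.
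\end{quote}

\begin{theorem}[Running time]\label{thm:time}
Let $\eps\in(0,1/2]$. Given an integer $M$ with $M_{\eps/2}\le M\le 2H$, one can compute $Q^*$ to within $\eps$ in expected time
\[
M\,|\PP|\;m^{1+o(1)}\log^{O(1)}(H/\eps).
\]
If no such $M$ is given, the same bound holds with $M_0$ in place of $M$.
\end{theorem}

\begin{proof}
Fix $k$ and $\pi$. By \eqref{eq:eval}, the vector $\mathbf x(s)=\sum_a\pi(a|s)J_k(s,a)$ solves $(\mathbf I-\mathbf A)\mathbf x=\mathbf b$, where
\begin{align*}
\mathbf A(s,s')&=\gamma\sum_a\pi(a|s)\,(1-\beta_k(s,a))\,\mathcal T(s'|s,a),\\
\mathbf b(s)&=\sum_a\pi(a|s)\,[\beta_kV_k+(1-\beta_k)r](s,a).
\end{align*}
The system is built in time $O(m)$. The rows of $\mathbf A$ sum to at most $\gamma$, so $\|(\mathbf I-\mathbf A)^{-1}\|_\infty\le H$ and we may take $\kappa=|\mathcal S|H$.

Call the solver with $\eta\|\mathbf b\|_2\le\xi/(8H)$, and repeat until the residual has supremum norm at most $\xi/(2H)$. By Markov's inequality this takes $O(1)$ calls in expectation. It determines $\mathbf x$, and hence $U_k=r+\gamma\mathcal T\mathbf x$, to within $\xi/2$. Subtracting $\xi/2$ gives an admissible $\hat U_k$.

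For the first claim, apply Theorem~\ref{thm:main} with $Q_0=0$ and $E=H$. For the second, run the restarted method from $q_0=0$ until $b\le\eps/H$, and apply Theorem~\ref{thm:rate}. In both cases $\|\mathbf b\|=O(H)$, and $1/\xi$ is bounded by a polynomial in $H/\eps$.
\end{proof}

Under the condition of \cite{greedy}, the factor $H$ in the total cost implied by \eqref{eq:old} is thus replaced by $O(1+H/n)$, at the price of the logarithmic and $m^{o(1)}$ factors. There is also a classical problem whose switching number is always at most two.

\begin{corollary}[Optimal stopping]\label{cor:stop}
Consider a finite Markov chain with $m$ nonzero transition probabilities, a running reward $c(s)\in[0,1]$ and a stopping payoff $f(s)\in[0,H]$. The value
\[
\sup_\tau\E_s\Big[\sum_{t<\tau}\gamma^tc(s_t)+\gamma^\tau f(s_\tau)\Big]
\]
can be computed for all $s$, to within $\eps\le1/2$, by solving $O(\log^2(H/\eps))$ linear systems. The expected time is $m^{1+o(1)}\log^{O(1)}(H/\eps)$.
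\end{corollary}

\begin{proof}
Add two absorbing states, with rewards $1$ and $0$. The action \emph{continue} earns $c(s)$ and follows the chain. The action \emph{stop} earns $f(s)/H$ and moves to the first absorbing state with probability $f(s)/H$, and otherwise to the second. Its value is $f(s)/H+\gamma f(s)=f(s)$. Let $\PP$ consist of the policy that always continues. An optimal strategy switches at most once after time $0$, so $M_0\le2$. Apply Theorems~\ref{thm:main} and~\ref{thm:time}.
\end{proof}

\textbf{Model-free RL.}
Suppose that we can sample trajectories that start at a given $(s,a)$ and then follow a given $\pi\in\PP$. For a trajectory of length $L$, set $Y_L=0$ and compute backwards
\begin{equation}\label{eq:Y}
Y_t=r(s_t,a_t)+\gamma\big[\beta_k^\pi(s_{t+1},a_{t+1})V_k(s_{t+1})+(1-\beta_k^\pi(s_{t+1},a_{t+1}))Y_{t+1}\big].
\end{equation}
This takes time $O(L)$ and does not use the probabilities $\pi(a|s)$. The corresponding recursion in \cite{greedy} takes a maximum along each sampled path and is justified there only for deterministic MDPs. Recursion \eqref{eq:Y} is linear in $Y$, so it has no such restriction.

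\begin{theorem}[Sampled returns]\label{thm:sample}
Let $Q_0=0$, $E=H$, $M\ge M_{\eps/2}$ and $\alpha\in(0,1)$. In each iteration and for each $(\pi,s,a)$, draw
\[
D=\big\lceil 8H^2\xi^{-2}\ln(2IT|\PP||\mathcal S||\mathcal A|/\alpha)\big\rceil
\]
fresh independent trajectories of length $L=\lceil H\ln(4H/\xi)\rceil$. Let $\hat U_k^\pi(s,a)$ be the sample mean of $Y_0$ minus $\xi/4$. Then $Q^*-\eps\le Q_{IT}\le Q^*$ with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
Condition on the past, and suppose that all earlier estimates were admissible. Then $0\le V_k\le H$, so $Y_0\in[0,H]$. Unrolling \eqref{eq:eval} for $L$ steps gives $0\le U_k^\pi(s,a)-\E Y_0\le\gamma^LH\le\xi/4$. By Hoeffding's inequality, the sample mean is within $\xi/4$ of $\E Y_0$ except with probability $\alpha/(IT|\PP||\mathcal S||\mathcal A|)$. In that case $U_k^\pi-\xi\le\hat U_k^\pi\le U_k^\pi$ at $(s,a)$. A union bound and Theorem~\ref{thm:main} finish the proof.
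\end{proof}

\subsection{Discussion}

\textbf{Estimation error.}
Theorem~\ref{thm:main} tolerates arbitrary evaluation errors of size $\xi=\eps/(2^{13}MI)$. Errors are therefore amplified by $O(MI)$, compared with the factor $H$ of approximate VI.

\textbf{Hyperparameters.}
There is no maximal step $N$, and the restarted method has no free parameter. A guess $M$ that is too small may leave the output inaccurate, but by Lemma~\ref{lem:safe} it cannot cause overestimation. We have not optimized the constants.

\textbf{Combination with Greedy-Step.}
When the conditions of \eqref{eq:old} hold, our iteration count exceeds the one it implies by logarithmic factors. This can be avoided at the cost of also computing $\G^N$. The proof of Theorem~\ref{thm:main} uses only that $\max\{Q_k,\max_\pi\hat U_k^\pi\}\le Q_{k+1}\le Q^*$, so we may add $\G^NQ_k$ to the maximum that defines $Q_{k+1}$. Theorem~\ref{thm:main} then still holds, and $(\G^N)^kQ_0\le Q_k\le Q^*$ for every $k$.

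\section{Related Work}\label{sec:related}

The closest works are Greedy-Step RL \cite{greedy} and Highway RL \cite{highway}. The Highway generalized and optimality operators average or maximize expected $n$-step returns, so they are bounded above by $\sup_N\G^N$. The same holds for uncorrected $n$-step returns and for Peng's Q($\lambda$) \cite{kozuno} on data from $\PP$. Watkins's Q($\lambda$) \cite{watkins} uses a stopping time that depends on the trajectory: it stops no later than the first non-greedy action. Tree Backup and Retrace \cite{munos} coincide with it for a deterministic greedy target. All of these operators are bounded above by $\Op$, so Theorem~\ref{thm:lower} applies to them. Table~\ref{tab} compares them with our method. A different horizon-adaptive contraction was recently proposed for offline learning in \cite{vast}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
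\toprule
Method & Where the return stops & Iterations\\
\midrule
Value Iteration & after one step & $\Omega(H)$\\
Greedy-Step, Highway & at a selected constant time & $\Omega(H)$\\
Watkins's Q($\lambda$), greedy Retrace & by the first non-greedy action & $\Omega(H)$\\
Adaptive-Stop & at a learned stopping time & $O(\log^2H)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of iterations to reach error $H/10$, over instances with $M_0\le2$ and initial functions $0\le Q_0\le Q^*$. The lower bounds are proved in Section~\ref{sec:examples}.}\label{tab}
\end{table}

Interrupting a policy when it looks worse than the alternatives is due to Sutton, Precup and Singh \cite{options}. Mann et al.\ built interruption into value iteration \cite{trio}, and showed that good options speed up value iteration from a pessimistic start \cite{mmp}. Equation \eqref{eq:eval} is an option evaluation equation; its relation to $\lambda$-returns is described in \cite{qbeta}. Termination probabilities are learned by gradient steps in \cite{optioncritic}. Our contribution here is a rule for learning them whose global rate nearly matches that of the best terminations.

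The update of $\beta$ is a variant of the Prod algorithm \cite{prod}. The idea of buying very small regret against one expert with a lopsided prior comes from \cite{evendar08,sani}, and the use of one online learner per state from \cite{evendar09}. Prod-type policy updates appear in \cite{spma}, and geometrically increasing step sizes in \cite{xiao}. The MDP bounds in those works are polynomial in $H$. Our choice of $\beta_0$ and the shift $q-Hb$ use the classical action elimination test and residual bound \cite{puterman}.

General high-accuracy MDP solvers take time that is either superlinear in $m$ on sparse instances or polynomial in $H$; see \cite{gst} for the current bounds. For optimal stopping, pivoting takes cubic time \cite{nino}, and policy iteration may need a number of linear solves proportional to the number of states \cite{rw}. The bounds for interior point methods on complementarity problems are polynomial in the dimension \cite{mvv}. The obstacle problem for undirected graph Laplacians has a nearly linear time algorithm \cite{cpw}. We know of no earlier counterpart of Corollary~\ref{cor:stop} for non-reversible chains.

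\section{Examples}\label{sec:examples}

We report no numerical experiments. Instead we prove the lower bounds of Table~\ref{tab} on two toy tasks. Let $H\ge10$. Both tasks have an absorbing state $\top$ with reward $1$, an absorbing state $\bot$ with reward $0$, and a single behavior policy $\pi$. Both have $M_0\le2$, so Algorithm~\ref{alg} reaches error $H/10$ in $O(\log^2H)$ iterations.

\textbf{One decision at a random time.}
There are two further states $x$ and $y$, with reward $0$, and two actions. The policy $\pi$ is uniform. From $x$, either action leads to $y$ with probability $1/H$ and otherwise back to $x$. From $y$, one action leads to $\top$ and the other to $\bot$. Only the proposal at $y$ ever needs replacing, so $M_0\le2$. We have $V^*(y)=\gamma H$ and $V^*(x)=\gamma^2H/(1+\gamma)$, and $V^\pi=V^*/2$ at both states.

Consider any iteration with $Q_0=0$ and $Q_{k+1}\le\sup_N\G^NQ_k$. Then $Q_k\le Q^*$, so $V_k-V^\pi$ is at most $0$ at $\top$ and $\bot$, and at most $H/2$ at $y$. Let $f_k=\max\{0,V_k(x)-V^\pi(x)\}$. For every constant $n$ we have $\Pr_x(s_n=y)\le1/H$, and hence
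\[
R_n^\pi V_k(x)=V^\pi(x)+\gamma^n\,\E_x^\pi\big[(V_k-V^\pi)(s_n)\big]\le V^\pi(x)+f_k+\tfrac12 .
\]
Also $R_n^\pi V_k(y)\le V^\pi(y)+H/2$. Averaging over the first transition from $x$ gives $f_{k+1}\le f_k+1$. Since $f_0=0$,
\[
\|Q_k-Q^*\|\ge\frac{\gamma^2H}{2(1+\gamma)}-k\ge\frac H5-k .
\]
Thus VI, Greedy-Step and Highway need at least $H/10$ iterations, for any lookahead.

\textbf{A chain with tempting exits.}
There are states $1,\dots,\ell$ with $\ell=\lfloor H/2\rfloor$, and state $0$ is $\top$. In state $i\ge1$, the action \emph{forward} earns $0$ and leads to $i-1$, while \emph{exit} earns $1$ and leads to $\bot$. The policy $\pi$ always goes forward. It is optimal because $\gamma^iH\ge H-i\ge H/2$, so $M_0=1$.

Start from $Q_0=r$ and stop each return no later than the first non-greedy proposal. We claim that $Q_k(i,\text{exit})=1$ and $Q_k(i,\text{forward})\le\gamma$ for all $i>k$. This holds for $k=0$. If it holds for $k$ and $i>k+1$, then the proposal at $i-1$ is not greedy. The return stops there, and $Q_{k+1}(i,\text{forward})=\gamma$. The value of \emph{exit} stays $1$. Hence the error is at least $H/2-1$ for all $k<\ell$.

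\section{Conclusion}

We have replaced the conditional rate $\gamma^{n+1}$ of Greedy-Step Value Iteration by a rate that holds for all behavior policies and all initial value functions. The switching number determines, on every instance and up to logarithms and a factor two in accuracy, how many backups of stopped returns are needed. Multiplicative updates of the stopping probabilities attain this number, and each backup takes almost linear time.

The lower bound concerns stopped-return iterations only, and we make no claim that the sample size in Theorem~\ref{thm:sample} is optimal. Whether the squared logarithm in Theorem~\ref{thm:lower} can be removed remains open.

\end{document}
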